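# A Critical Dimension for Variable Clustering by Ordered Weighted ℓ₁ Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

*Ordered weighted* $\ell_1$ (OWL) regularization, and OSCAR in particular, is used because it gives equal coefficients to strongly correlated variables. We ask whether it still does so when every variable has many strongly correlated neighbors, because the $p$ columns are sampled from a smooth $d$-dimensional family. Under a nondegeneracy assumption, we show that the answer as $p\to\infty$ has a critical dimension, $d=2$.

For $d=1$, OSCAR selects a positive fraction of all variables. For $d=2$, below an explicit threshold, its clusters have bounded size, and we compute the limiting probability that there are none. For $d\geq3$, whatever its clustering parameter, OSCAR either selects exactly the LASSO's variables and clusters none of them, or selects a positive fraction of all variables.

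For general weights below a corresponding threshold, we give a necessary and sufficient condition for clustering to vanish. We also exhibit weights that form large local groups in every dimension, and determine the size and shape of these groups.

## 1 Introduction

### 1.1 Definitions, Problem Formulation, and Preview of Main Results

Given weights $w_1\geq\dots\geq w_p\geq0$ with $w_1>0$, OWL regression is the problem
$$\min_{x\in\mathbb R^p}\ F(x):=\tfrac12\|Ax-y\|_2^2+\Omega_w(x),\qquad \Omega_w(x)=\sum_{k=1}^p w_k|x|_{[k]},\tag{1}$$
where $|x|_{[k]}$ is the $k$-th largest magnitude in $x$. We write
$$w_k=\lambda(1-\delta_k),\qquad 0=\delta_1\leq\dots\leq\delta_p\leq1,$$
and call the $\delta_k$ *discounts*. The LASSO has no discounts. OSCAR [3] has linearly decreasing weights, so every OSCAR penalty is of the form
$$\delta_k=\kappa\,\frac{k-1}{p-1},\qquad 0\leq\kappa\leq1.\tag{2}$$

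A *tie* is a pair of nonzero coefficients of equal magnitude. Figueiredo and Nowak [6] proved that two columns at distance less than $\Delta/\|y\|_2$ receive equal magnitudes, where $\Delta=\min_k(w_k-w_{k+1})$. Their no-price result for correlated variables is cleanest when columns come in groups of exact copies.

Often, however, variables are correlated because they sample a continuum: wavelengths ($d=1$), pixels ($d=2$) or voxels ($d=3$). Finer sampling drives the correlation of neighbors to one, but it also forces $\Delta\leq\lambda/(p-1)$ to zero. We determine which effect prevails.

Let $T$ be a compact metric space with a probability measure $\nu$, and let $a:T\to\mathbb R^n$ be continuous. The design is
$$A=[a(t_1),\dots,a(t_p)],\qquad t_1,\dots,t_p\ \text{i.i.d. with law }\nu.$$
We fix $a$, $y$ and $\lambda$, and let $p\to\infty$. For instance, the coordinates of $a$ may be $n$ realizations of a smooth Gaussian field.

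**Assumption A.** There are distinct points $\theta_1,\dots,\theta_s\in T$, with $s\geq1$, and nonzero numbers $c_1,\dots,c_s$ of distinct magnitudes, for which
$$y_0=\sum_i c_i\,a(\theta_i),\qquad \eta(t)=a(t)^T(y-y_0)/\lambda$$
satisfy the following.

- **(A1)** $\eta(\theta_i)=\operatorname{sign}(c_i)$, and $|\eta|<1$ elsewhere.
- **(A2)** A neighborhood of each $\theta_i$ has coordinates in an open subset of $\mathbb R^d$ in which $a$ is $C^2$, $\nu$ has a continuous positive density, and $\nabla^2\eta(\theta_i)$ is nonsingular.
- **(A3)** The $s(d+1)$ vectors $a(\theta_i)$, $\partial_l a(\theta_i)$ are linearly independent.

Condition (A1) says that the *spikes* $\theta_i$, with amplitudes $c_i$, solve the LASSO over the whole family. Conditions (A2) and (A3) are the usual nondegeneracy conditions for that problem [4, 12].

**Example 1.** Let $a$ be a $C^2$ immersion of a compact $d$-manifold into the unit sphere, and let $\nu$ have a continuous positive density. Let $\theta$ be an interior point with $a(t)\neq\pm a(\theta)$ for $t\neq\theta$. If $y=\|y\|_2\,a(\theta)$ and $\|y\|_2>\lambda$, then Assumption A holds with $s=1$, $c_1=\|y\|_2-\lambda$ and $\eta(t)=a(t)^Ta(\theta)$.

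Define the *slack* $\zeta=1-|\eta|$. By (A2), the part of $\{\zeta\leq v\}$ near $\theta_i$ has measure $(V_i+o(1))v^{d/2}$ as $v\to0$, for some $V_i>0$. Put $V=\sum_iV_i$. The quantile function $Q$ of $\zeta$ under $\nu$ then satisfies $Q(v)\sim(v/V)^{2/d}$. Set
$$\Phi(v)=\int_0^vQ,\qquad \kappa_c=\inf_{0<v\leq1}\frac{2\Phi(v)}{v^2}.$$
Thus $\kappa_c=0$ if $d=1$, $\ 0<\kappa_c\leq1/V$ if $d=2$, and $\kappa_c>0$ if $d\geq3$.

Call a vector *LASSO-like* if it has no ties, has at most $s(d+1)$ nonzero components, and has the same support, signs and ordering of magnitudes as every LASSO solution with parameter $\lambda$. "With high probability" (w.h.p.) means with probability tending to one.

**Theorem 1.1.** *Under Assumption A, consider OSCAR with parameter $\kappa$.*

**(i)** *If $\kappa>\kappa_c$, which for $d=1$ means any $\kappa>0$, there is $v>0$ such that w.h.p. every solution selects at least $vp$ variables, and some solution has a cluster of at least $vp/n$ variables.*

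**(ii)** *If $d=2$ and $0<\kappa<\kappa_c$, the number of selected variables is bounded in probability. The probability that no solution has a tie converges to a limit $P_\kappa\in(0,1)$. With $\varrho=\kappa V$,*
$$e^{-(3s-1)\varrho}\ \leq\ \frac{P_\kappa}{\sqrt{1-\varrho}\;e^{-\varrho/2}}\ \leq\ 1.\tag{3}$$
*In Example 1, with $\gamma=1-\lambda/\|y\|_2$,*
$$P_\kappa=\sqrt{1-\varrho}\;e^{-\varrho/2}\Big[(1-\gamma)^2+\gamma(1-\gamma)(2+\varrho)e^{-\varrho}+\gamma^2\big(1+\varrho+\tfrac{\varrho^2}{3}\big)e^{-2\varrho}\Big].\tag{4}$$

**(iii)** *Let $d\geq3$. If $\kappa<\kappa_c$, then w.h.p. every solution is LASSO-like. Moreover, there is $v_0>0$ such that w.h.p., simultaneously for all $\kappa\in[0,1]$, every solution is either LASSO-like or selects more than $v_0p$ variables.*

In dimension three or more, then, no choice of $\kappa$, even a data-dependent one, gives a solution that is both sparse and clustered. This happens although each selected column has unselected neighbors at distance of order $p^{-1/d}$.

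**Example 2.** Let the columns be independent uniform unit vectors in $\mathbb R^n$, and let $\|y\|_2>\lambda$. After sign changes, this is Example 1 on a hemisphere, with $d=n-1$. The density of $\eta$ on $[0,1]$ is proportional to $(1-\eta^2)^{d/2-1}$.

- For $n=2$, part (i) applies to every $\kappa>0$.
- For $n=3$, we have $Q(v)=v$, so (4) holds with $\varrho=\kappa$ for all $0<\kappa<1$.
- For $n\geq4$, we have $Q(v)>v$ on $(0,1)$ and $\kappa_c>1$. Every OSCAR penalty gives LASSO-like solutions w.h.p.

Informally, spreading a coefficient over the $k$ columns nearest to a spike earns an OSCAR discount of order $k/p$. Since $\eta$ is stationary at the spike, the cost is the *squared* radius of the group, of order $(k/p)^{2/d}$. The exponents agree at $d=2$.

Theorem 3.1 makes this comparison rigorous for general weights. Theorem 3.2 shows that raising only the first weight produces large local groups in every dimension, even though such weights have $\Delta=0$.

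### 1.2 Related Work

OSCAR is due to Bondell and Reich [3], and the OWL (or SLOPE) norm to Bogdan et al. [1] and Zeng and Figueiredo [15]. The clustering conditions in [3, 6] are sufficient conditions for one pair of columns. In our model they need a distance of order $1/p$, so they do not apply to typical neighbors once $d\geq2$.

The closest work is that of Oswal and Nowak [11], who study OWL with columns sampled from spheres. They obtain large clusters from the connectivity of a random geometric graph, using weight gaps at least as large as the distance between neighbors. They observe that gaps of order $1/p$ make their condition infeasible, and introduce ramp-shaped weights for this reason. That leaves open whether OSCAR itself stops clustering. Theorem 1.1 answers this, and shows that the relevant scale is the squared distance.

For a given design, the cluster patterns of SLOPE are characterized in [2, 13]. The bound of $n$ on the number of clusters, used in part (i), is known from this literature [13]. Limit laws for patterns with $p$ fixed and $n\to\infty$ appear in [2, 7]. We know of no earlier result on the limit studied here.

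Duval and Peyré [4, 5] analyzed the LASSO on fine one-dimensional grids, and Poon and Peyré [12] studied its continuous version in any dimension. We take from them the use of the function $\eta$ and its curvature. The proof of (4) adapts the classical change of variables for Poisson–Delaunay triangles [10]. The factor $\sqrt{1-\varrho}\,e^{-\varrho/2}$ comes from a random walk identity of Vysotsky [14].

### Notation

We write $h=p^{-1/d}$, $\zeta_j=\zeta(t_j)$, $D_k=\sum_{j\leq k}\delta_j$ and $\bar w_k=k^{-1}\sum_{j\leq k}w_j$. The sum of the $k$ smallest slacks $\zeta_j$ is $S_k$. The *level sets* of $x$ are $I_v=\{j:|x_j|>v\}$ for $v\geq0$. We repeatedly use
$$\sum_k\delta_k|x|_{[k]}=\int_0^\infty D_{|I_v|}\,dv\tag{5}$$
and its analogues for other sequences, together with $\Omega_w(x)\geq\bar w_p\|x\|_1$. The letter $C$ denotes constants independent of $p$.

## 2 Deterministic Conditions for Large and Small Clusters

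### 2.1 Introduction

The two theorems of this section hold for arbitrary points $t_1,\dots,t_p$. The first forces a large cluster and does not need Assumption A. The second confines the solution to a bounded number of variables.

### 2.2 Large Clusters from Bounded Curvature

Let $T$ be a compact Riemannian manifold without boundary, and let $a$ be $C^2$. Write $a''$ for second derivatives along unit-speed geodesics. For problem (1), put $L=\|y\|_2\sup\|a''\|_2$. For the same problem with the absolute error loss $\|Ax-y\|_1$, put $L=\sup\|a''\|_1$.

**Theorem 2.1.** *Suppose every closed ball of radius $r$ contains at least $K$ of the points $t_j$. If $\bar w_k-\bar w_K>Lr^2/2$, then every nonzero solution has more than $k$ components of maximal magnitude.*

**Corollary 2.1.** *For equally spaced points on a circle of length one, under either loss, every nonzero OSCAR solution has a cluster of at least $p\min\{\kappa\lambda/L,\,1/2\}$ variables.*

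*Proof.* Take $K=2k$ and $r=k/p$, and note that $\bar w_k-\bar w_{2k}\geq\kappa\lambda k/(2p)$. ∎

### 2.3 Small Supports from Small Discounts

Except in the proof of Theorem 2.1, we now impose Assumption A and the following normalizations.

Rescaling $x$ and $y$, we take $\lambda=1$. We choose disjoint small coordinate balls $U_i$ around the spikes. After an affine change of coordinates, $\theta_i$ is the origin of $U_i$, and there
$$\zeta(t)=\tfrac12|t|^2+o(|t|^2),\qquad \tfrac14|t|^2\leq\zeta(t)\leq\min\{|t|^2,\tfrac12\}.$$
Let $f_i$ be the density of $\nu$ at $\theta_i$ in these coordinates. Outside $\bigcup_iU_i$, the slack is bounded away from zero.

If $c_i<0$, we replace $a$ by $-a$ on $U_i$, which only changes signs of coefficients. Hence all $c_i>0$, and $\eta=1-\zeta$ on each $U_i$. For a given $x$, write $\mu_i=\sum_{t_j\in U_i}x_j$.

**Theorem 2.2.** *Let $0<\alpha<1$ and $\Lambda\geq1$. Suppose that each $U_i$ contains a point with $|t_j|\leq\Lambda h$, and that for $1\leq k\leq p$,*
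$$D_k\leq(1-\alpha)S_k+\Lambda kh^2,\qquad S_k\geq kh^2\big(k^{2/d}/\Lambda-\Lambda\big).\tag{6}$$
*There are $C$ and $p_0$, depending only on $\alpha$, $\Lambda$ and the model, such that the following holds for $p\geq p_0$. Every solution $\hat x$ has at most $C$ nonzero components. They are positive and sit at points of $\bigcup_iU_i$ with $|t_j|\leq Ch$. Moreover, $e=y_0-A\hat x$ satisfies*
$$\|e\|_2\leq Ch,\qquad |a(\theta_i)^Te|\leq Ch^2,\qquad |\mu_i-c_i|\leq Ch.$$

One consequence is that the gap in Theorem 1.1(iii) has a counterpart on regular grids.

**Corollary 2.2.** *Let the $t_j$ form a regular grid on a flat torus of dimension $d\geq3$, with Assumption A holding in the standard coordinates. There are $C,v_0>0$ such that, for large $p$ and all $\kappa\in[0,1]$, every OSCAR solution selects at most $C$ or more than $v_0p$ variables.*

*Proof.* Suppose $\hat x$ selects at most $v_0p$ variables. Replacing $\delta_k$ by $\delta_k'=\min\{\delta_k,v_0\}$ does not decrease the penalty anywhere, and leaves it unchanged at $\hat x$. So $\hat x$ also solves the modified problem, whose discounts satisfy
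$$\delta_k'\leq\min\{k/p,\,v_0\}\leq v_0^{1-2/d}\,k^{2/d}h^2.\tag{7}$$
The grid has a point within $O(h)$ of each spike, and at most $C(1+pv^{d/2})$ points with slack at most $v$. This gives the second inequality in (6) for a fixed $\Lambda$. By (7), the first follows with $\alpha=1/2$ once $\Lambda v_0^{1-2/d}\leq1/2$. Now apply Theorem 2.2. ∎

### 2.4 Proofs of Theorems 2.1 and 2.2

We begin with the standard optimality conditions.

**Lemma 2.1.** *Let $\hat x$ solve (1), and put $u=y-A\hat x$ and $g=A^Tu$. Then $\sum_{j\in I}|g_j|\leq\sum_{k\leq|I|}w_k$ for every index set $I$. Equality holds for the level sets of $\hat x$, and $g_j\hat x_j\geq0$ for all $j$. For the absolute error loss, the same holds for some $u$ with $\|u\|_\infty\leq1$.*

*Proof.* Optimality gives $g\in\partial\Omega_w(\hat x)$, that is, $g^Tx\leq\Omega_w(x)$ for all $x$, with equality at $\hat x$. Signed indicator vectors give the inequalities. Also,
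$$0=\Omega_w(\hat x)-g^T\hat x=\int_0^\infty\Big(\sum_{k\leq|I_v|}w_k-\sum_{j\in I_v}\operatorname{sign}(\hat x_j)g_j\Big)dv.$$
The integrand is a nonnegative right-continuous step function, so it vanishes. This gives the remaining claims. ∎

*Proof (Theorem 2.1).* For the squared loss, $F(\hat x)\leq F(0)$ gives $\|u\|_2\leq\|y\|_2$. So under either loss, $\varphi(t)=a(t)^Tu$ has second derivatives at most $L$ in magnitude.

Suppose at most $k$ components have maximal magnitude. They form a level set, so $\max_T|\varphi|\geq\bar w_k$. The gradient of $\varphi$ vanishes where $|\varphi|$ is maximal. Hence $K$ sample points satisfy $|g_j|\geq\bar w_k-Lr^2/2>\bar w_K$, contradicting Lemma 2.1. ∎

**Lemma 2.2.** *Put $F_0=\frac12\|y-y_0\|_2^2+\sum_ic_i$. For every $x$,*
$$F(x)-F_0=\tfrac12\|Ax-y_0\|_2^2+\sum_j\big(|x_j|-\eta(t_j)x_j\big)-\sum_k\delta_k|x|_{[k]},\tag{8}$$
*and the middle term is at least $\sum_j\zeta_j|x_j|$. Furthermore,*
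$$|\mu_i-c_i|\leq C\|Ax-y_0\|_2+C\Big(\|x\|_1\sum_j\zeta_j|x_j|\Big)^{1/2}.\tag{9}$$

*Proof.* For (8), expand $\|(Ax-y_0)-(y-y_0)\|_2^2$ and use $y_0^T(y-y_0)=\sum_ic_i$.

For (9), note that $\|a(t)-a(\theta_i)\|_2\leq C\sqrt{\zeta(t)}$ on $U_i$, and $\|a(t)\|_2\leq C\sqrt{\zeta(t)}$ outside $\bigcup_iU_i$. Thus $\|Ax-\sum_i\mu_ia(\theta_i)\|_2\leq C\sum_j\sqrt{\zeta_j}\,|x_j|$. Apply Cauchy–Schwarz and (A3). ∎

*Proof (Theorem 2.2).* Since $S_p\leq p$, condition (6) gives $\bar w_p\geq\alpha/2$ for large $p$. Therefore $\|\hat x\|_1\leq C$.

Let $x^0$ place the mass $c_i$ on the sample point of $U_i$ nearest to $\theta_i$. By (8), $F(x^0)-F_0\leq Ch^2$. By (5) and (6),
$$\sum_k\delta_k|\hat x|_{[k]}\leq(1-\alpha)\sum_j\zeta_j|\hat x_j|+\Lambda h^2\|\hat x\|_1.$$
So $F(\hat x)\leq F(x^0)$ yields
$$\tfrac12\|e\|_2^2+\alpha\sum_j\zeta_j|\hat x_j|\leq Ch^2.$$
Together with (9), this proves the bounds on $\|e\|_2$ and $|\mu_i-c_i|$.

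Next, $g_j=\eta(t_j)+a(t_j)^Te$. For $t_j\in U_i$ and large $p$, we have $g_j>0$ and
$$1-g_j=\zeta_j-a(\theta_i)^Te+O\big(\|e\|_2\,|t_j|\big).\tag{10}$$
At the point nearest to $\theta_i$, the bound $g_j\leq1$ gives $a(\theta_i)^Te\leq Ch^2$. The error term in (10) is at most $\frac\alpha2\zeta_j+Ch^2$, so
$$1-|g_j|\geq(1-\tfrac\alpha2)\zeta_j-Ch^2.$$
This also holds outside $\bigcup_iU_i$, where the slack is bounded below.

Let $I$ be the support of $\hat x$ and $k=|I|$. By Lemma 2.1 and (6),
$$(1-\tfrac\alpha2)\sum_{j\in I}\zeta_j-Ckh^2\ \leq\ \sum_{j\in I}(1-|g_j|)\ =\ D_k\ \leq\ (1-\alpha)\sum_{j\in I}\zeta_j+\Lambda kh^2.$$
Hence $S_k\leq\sum_{j\in I}\zeta_j\leq Ckh^2$, and (6) forces $k\leq C$. It follows that $\zeta_j\leq Ch^2$ on $I$ and that $D_k\leq Ch^2$. This locates the support, and $g_j>0$ gives the signs.

Finally, each $U_i$ contains a selected point, because $\mu_i>0$. At that point $1-g_j\leq D_k\leq Ch^2$, so (10) gives $a(\theta_i)^Te\geq-Ch^2$. ∎

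### 2.5 Proof of Theorem 1.1 (i)

Choose $v$ with $\Phi(v)<\kappa v^2/2$. Let $I$ index the $k=\lceil vp\rceil$ smallest slacks. Then $S_k/p\to\Phi(v)$ in probability and $D_k/p\to\kappa v^2/2$. So w.h.p. $(D_k-S_k)/k\geq\beta$ for a fixed $\beta>0$.

Start from the vector $x^0$ above. For each $j\in I$, add $\varepsilon/k$ with the sign of $\eta(t_j)$, using either sign if $\eta(t_j)=0$. By (8), the resulting vector satisfies
$$F(x)-F_0\leq o_P(1)+C\varepsilon^2-\beta\varepsilon.$$
Taking $\varepsilon$ small, we get $\min F\leq F_0-\beta'$ w.h.p., for a fixed $\beta'>0$.

OSCAR has $\bar w_p\geq1/2$, so every solution has $\|\hat x\|_1\leq\|y\|_2^2$. If it has $N$ nonzero components, (8) gives $F(\hat x)-F_0\geq-(N/p)\|y\|_2^2$. Thus $N\geq\beta'p/\|y\|_2^2$.

If a solution has more than $n$ distinct nonzero magnitudes, the signed sums of the columns over its clusters are linearly dependent. Moving along this dependence preserves $Ax$. The penalty is locally affine along it, hence constant by optimality. So the extreme points of the compact convex solution set have at most $n$ nonzero magnitudes, which gives the large cluster. ∎

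## 3 Asymptotic Analysis of OWL Clustering

### 3.1 Introduction

We return to random points and let the weights depend on $p$. The analogue of $\kappa<\kappa_c$ is the following condition: for some $\alpha\in(0,1/2)$, some $k_0$ and all large $p$,
$$D_k\leq(1-2\alpha)\,p\,\Phi(k/p)\qquad(k_0\leq k\leq p).\tag{11}$$
OSCAR satisfies it when $\kappa<\kappa_c$, because $D_k\leq\kappa k^2/(2p)$. Since $Q(v)\asymp v^{2/d}$ on $(0,1]$, we have $p\,\Phi(k/p)\asymp k^{1+2/d}h^2$. In particular, (11) implies $\delta_k=O(h^2)$ for each fixed $k$.

### 3.2 Main Results and Corollaries

**Theorem 3.1.** *Assume (11).*

**(a)** *The largest support size of a solution is bounded in probability.*

**(b)** *If $p^{2/d}\delta_k\to0$ for every fixed $k$, then w.h.p. every solution is LASSO-like. This holds simultaneously for all discount sequences $\delta'\leq\delta$.*

**(c)** *Otherwise, along a subsequence, the probability that every solution has a tie is bounded away from zero.*

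So, under (11), ties vanish if and only if $w_1-w_k=o(p^{-2/d})$ for every $k$.

*Proof (Theorem 1.1 (iii)).* For OSCAR with $d\geq3$, we have $p^{2/d}\delta_k\to0$. So (b) applies when $\kappa<\kappa_c$.

For the second claim, put $\bar\delta_k=\min\{(k-1)/(p-1),\,v_0\}$. By (7), these discounts satisfy (11) for small $v_0$, and they satisfy the hypothesis of (b). As in Corollary 2.2, any OSCAR solution with at most $v_0p$ nonzero components solves a problem with discounts $\delta'\leq\bar\delta$. It is therefore LASSO-like. ∎

Other OWL norms do form groups of every intermediate size. Let $K\to\infty$ with $K/p\to0$, put $r=(K/p)^{1/d}$, and consider
$$\Omega_w(x)=\|x\|_1+Kr^2\|x\|_\infty,\qquad\text{that is,}\quad w=(1+Kr^2,1,\dots,1).\tag{12}$$
Let $v_*$ be the unique minimizer on $(0,\infty)$ of
$$\Psi(v)=\frac{d}{d+2}\sum_ic_i\Big(\frac{c_iv}{V_i}\Big)^{2/d}+\frac1v,$$
and put $R_i^*=(c_iv_*/V_i)^{2/d}$.

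**Theorem 3.2.** *For every $d\geq1$ and $\varepsilon>0$, w.h.p. every solution with penalty (12) satisfies $\big|Kv_*\|\hat x\|_\infty-1\big|\leq\varepsilon$, vanishes outside $\bigcup_iU_i$, and obeys, for $t_j\in U_i$,*
$$\hat x_j=\|\hat x\|_\infty\ \text{ if }\ \zeta_j\leq(1-\varepsilon)R_i^*r^2,\qquad \hat x_j=0\ \text{ if }\ \zeta_j\geq(1+\varepsilon)R_i^*r^2.$$

The group around $\theta_i$ is thus asymptotically an ellipsoid in the original coordinates, containing $(1+o_P(1))c_iv_*K$ variables. All groups share *the same* coefficient magnitude, even if they are uncorrelated. The amplitude $c_i$ is recorded in the size of the group.

### 3.3 Proof of Theorem 3.1

#### 3.3.1 Tightness

**Lemma 3.1.** *Under (11), the hypotheses of Theorem 2.2 hold with a random $\Lambda=\Lambda_p$ that is bounded in probability.*

*Proof.* The condition on nearest points follows from $f_i>0$.

The ordered slacks are distributed as $Q(\Gamma_j/\Gamma_{p+1})$, where the $\Gamma_j$ are partial sums of independent standard exponentials. Fix $\varepsilon>0$. By the strong law, $\Gamma_j/\Gamma_{p+1}\geq(1-\varepsilon)j/p$ for all $j\geq j_p$, where $j_p$ is bounded in probability. Hence, for all $k$,
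$$S_k\geq\sum_{j\leq k}Q\big((1-\varepsilon)j/p\big)-Cj_p^{2/d}kh^2\geq p\,\Phi\big((1-\varepsilon)k/p\big)-Cj_p^{2/d}kh^2.$$
Also $\Phi(v)-\Phi((1-\varepsilon)v)\leq\varepsilon vQ(v)\leq C\varepsilon\Phi(v)$. For small $\varepsilon$, we obtain
$$S_k\geq(1-\alpha)\,p\,\Phi(k/p)-Cj_p^{2/d}kh^2.$$
This gives the second inequality in (6). Since $1-2\alpha\leq(1-\alpha)^2$, it also gives the first for $k\geq k_0$. For $k<k_0$, use $D_k\leq D_{k_0}\leq Ch^2$. ∎

Part (a) follows from this lemma and Theorem 2.2.

#### 3.3.2 The Local Problem

Pass to a subsequence along which $\delta_k/h^2\to b_k$ for every $k$, and put $B_k=\sum_{j\leq k}b_j$.

The rescaled configurations $\{t_j/h:t_j\in U_i\}$ converge jointly in law to independent Poisson processes $\Xi_i$ on $\mathbb R^d$ with intensities $f_i$. Let $\Xi$ be their disjoint union. After passing to a further subsequence, Skorokhod's representation and the transfer theorem [8] realize all the samples on one probability space so that, almost surely, these configurations converge and $\Lambda_p$ is eventually bounded. We work on that space.

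Let $J=[\nabla a(\theta_1),\dots,\nabla a(\theta_s)]\in\mathbb R^{n\times sd}$. Let $\Pi$ be the projection onto the orthogonal complement of the vectors $a(\theta_i)$. By (A3), $M=J^T\Pi J$ is positive definite.

Call $x:\Xi\to[0,\infty)$ *feasible* if it has finite support and $\sum_{\tau\in\Xi_i}x_\tau=c_i$ for each $i$. Its moment $\xi\in\mathbb R^{sd}$ has blocks $\xi_i=\sum_{\tau\in\Xi_i}x_\tau\tau$.

A *local solution* is a feasible $x$ together with numbers $R_1,\dots,R_s$ such that, setting
$$z=-M\xi,\qquad \psi(\tau)=\tfrac12|\tau-z_i|^2-R_i\quad(\tau\in\Xi_i),$$
we have
$$\sum_{\tau\in I}\psi(\tau)\geq B_{|I|}\quad\text{for every finite }I\subset\Xi,\tag{13}$$
with equality for the level sets of $x$. Any set giving equality is called *tight*.

A local solution is *simple* if its support is contained in a list of distinct points $\tau_1,\dots,\tau_N$ with
$$x_{\tau_1}\geq\dots\geq x_{\tau_N}\geq0,\qquad \psi(\tau_k)=b_k\quad(1\leq k\leq N).\tag{14}$$

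**Lemma 3.2.** *Almost surely, any sequence of solutions of (1), with $p\to\infty$, has a subsequence along which the rescaled supports converge to a finite set $I\subset\Xi$, and the coefficients converge to a local solution for which $I$ is tight. If the solutions have no ties, this local solution is simple.*

*Proof.* By Theorem 2.2, we can extract a subsequence along which the rescaled supports, the coefficients, $e/h$ and the numbers $a(\theta_i)^Te/h^2$ all converge. The limiting coefficients $x$ are feasible.

The limit $e_\infty$ of $e/h$ is orthogonal to every $a(\theta_i)$. Taylor expansion gives $\Pi e=-\Pi A\hat x=-h\,\Pi J\xi+o(h)$. So $e_\infty=-\Pi J\xi$ and $J^Te_\infty=z$.

If $t_j/h\to\tau\in\Xi_i$, it follows that
$$\frac{1-g_j}{h^2}\ \longrightarrow\ \tfrac12|\tau|^2-z_i^T\tau-\lim\frac{a(\theta_i)^Te}{h^2}.$$
This is $\psi(\tau)$ for a suitable $R_i$. Lemma 2.1 now gives (13) and the tightness of $I$. Each level set of $x$ corresponds to a level set of $\hat x$ for large $p$, so it is tight too.

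If there are no ties, take the ordering of the coefficients constant along the subsequence. Every initial segment of this ordering is a level set of $\hat x$, and so is tight in the limit. Taking differences gives (14). ∎

Local solutions minimize the energy
$$\mathcal E(x)=\tfrac12\xi^TM\xi+\tfrac12\sum_\tau x_\tau|\tau|^2-\sum_kb_kx_{[k]}.$$
Indeed, let $x$ be a local solution, and let $x'$ be feasible with moment $\xi'$ and level sets $I'_v$. Expanding $\psi$ and using (5) gives
$$\mathcal E(x')-\mathcal E(x)=\tfrac12(\xi'-\xi)^TM(\xi'-\xi)+\int_0^\infty\Big(\sum_{\tau\in I_v'}\psi(\tau)-B_{|I'_v|}\Big)dv\ \geq0.\tag{15}$$

#### 3.3.3 Simple Solutions Are Strict and Unique

We use the Mecke formula [9]. It says that the expected number of ordered tuples of distinct Poisson points having a given property is the integral, against the intensity, of the probability of that property when the remaining points form an independent copy of the process.

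**Lemma 3.3.** *Almost surely, any simple local solution has the following properties.*

1. *The listed points in each $\Xi_i$ are affinely independent. In particular, $N\leq s(d+1)$.*
2. *All inequalities in (14) are strict.*
3. *Every tight set is contained in the list.*
4. *There is no other local solution.*

*Proof.* Fix $N$ and the labels $i(k)$ defined by $\tau_k\in\Xi_{i(k)}$. Every label occurs, since $c_i>0$. There are countably many such choices, and by the Mecke formula we may discard Lebesgue-null sets of tuples.

The equations in (14) place the lifted points $(\tau_k,\frac12|\tau_k|^2-b_k)$ with a common label on a hyperplane of $\mathbb R^{d+1}$. For almost every tuple, this allows at most $d+1$ points per label, and they are affinely independent. This proves 1.

Let $k_i$ be the first index with label $i$, and let $\omega\in\mathbb R^{sd}$ stack the points $\tau_{k_i}$. Let $G$ be the $sd\times(N-s)$ block-diagonal matrix whose columns are the edges $G_k=\tau_k-\tau_{k_{i(k)}}$ for the remaining indices $k$. Let $x^\circ$ collect the coefficients at those indices, and put $\mathbf C=\operatorname{diag}(c_1I_d,\dots,c_sI_d)$. Then $\xi=\mathbf C\omega+Gx^\circ$, so
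$$\omega-z=(I+M\mathbf C)\omega+MGx^\circ.\tag{16}$$
Subtracting the equation for $k_{i(k)}$ from the equation for $k$ in (14) gives
$$G^TMG\,x^\circ=\big(b_k-b_{k_{i(k)}}-\tfrac12|G_k|^2\big)_k-G^T(I+M\mathbf C)\omega.\tag{17}$$
The matrix $G$ has full column rank. So the tuple determines $x$, and then $z$ and $R$.

For fixed $G$, the map $\omega\mapsto x^\circ$ is affine and onto, because $I+M\mathbf C$ is invertible. Since the $c_i$ are positive and distinct, each condition $x_{\tau_k}=0$ or $x_{\tau_k}=x_{\tau_l}$ is either impossible or confines $x^\circ$ to a hyperplane. Fubini's theorem gives 2.

Given the tuple, the level sets of $\psi$ are Lebesgue-null. So almost surely no set containing a further Poisson point is tight, which is 3.

Let $(x',R')$ be another local solution. Both minimize $\mathcal E$, so (15) shows that $\xi'=\xi$ and that the support of $x'$ is tight for $\psi$. By 3 and 1, $x'=x$. By 2, all initial segments of the list are level sets. Thus $\psi'(\tau_k)=b_k$ for each $k$, and $R'=R$. ∎

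Lemmas 3.2 and 3.3 give an almost sure alternative.

- If a simple local solution exists, then for large $p$ every solution of (1) selects exactly the sample points converging to $\tau_1,\dots,\tau_N$. Their coefficients are positive and strictly decreasing in that order.
- If none exists, then for large $p$ every solution has a tie.

For the first statement, apply Lemma 3.2 to a sequence of exceptions. Its limit is the simple solution by property 4, and its limiting support is the list by properties 2 and 3. This is a contradiction. The second statement is immediate from Lemma 3.2. Consequently, along our subsequence,
$$\mathbb P(\text{no solution has a tie})\ \longrightarrow\ \mathbb P(\text{a simple local solution exists}).\tag{18}$$

#### 3.3.4 Completion of the Proof

*Part (b).* Here all $b_k=0$. A local solution exists by Lemma 3.2. It has $\psi\geq0$ and a tight support, so $\psi=0$ on its support, and it is simple.

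The argument above applies unchanged to any discounts $\delta'\leq\delta$, even ones depending on the sample, because they satisfy (6) with the same $\Lambda_p$ and have the same limit $b=0$. This includes the LASSO. So all these solutions eventually have the same support, signs and strict ordering. Every subsequence has a further subsequence on which this holds, which proves (b).

*Part (c).* Choose the subsequence so that $b_K>0$ for some $K$. For $0<\varepsilon<1<L$, consider the event that each $\Xi_i$ has exactly $K$ points in the ball of radius $L$, all within $\varepsilon$ of the origin. It has positive probability.

Suppose a simple local solution exists on this event. Compare its energy with that of a feasible vector supported near the origins, and use $N\leq s(d+1)$. This gives
$$\tfrac12\xi^TM\xi+\tfrac12\sum_\tau x_\tau|\tau|^2\leq C+b_{s(d+1)}\sum_ic_i.$$
Also $x_{\tau_1}\geq c_1/(d+1)$. Hence $|z|$ and $|\tau_1|$ are at most a constant $L_0$ independent of $L$ and $\varepsilon$.

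Take $L=L_0+1$. Then $\tau_1$ is one of the $K$ points near an origin. Since $\psi(\tau_1)=b_1=0$, each of these points has $\psi\leq2\varepsilon L$. For small $\varepsilon$ this contradicts (13), because $B_K>0$. So with positive probability there is no simple local solution. ∎

### 3.4 Proof of Theorem 1.1 (ii)

Here $d=2$, $b_k=\kappa(k-1)$, $V_i=2\pi f_i$ and $0<\varrho<1$. Boundedness of the support is Theorem 3.1(a). The right side of (18) does not depend on the subsequence, so $P_\kappa$ exists.

By Lemma 3.3, $P_\kappa$ is the expected number of lists that define a simple local solution. We compute it by the Mecke formula. Fix a labeling with $m_i+1$ points of label $i$, where $m_i\in\{0,1,2\}$. Let $O$ be the set of $x^\circ$ for which the $N$ coefficients are positive and decreasing.

**The remaining points.** Let $\psi'_1\leq\psi'_2\leq\cdots$ be the values of $\psi$ off the list. Given (14), condition (13) is equivalent to
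$$\sum_{j\leq k}\big(\psi'_j-b_N-\kappa j\big)\geq0\quad\text{for all }k\geq1.$$
The values coming from $\Xi_i$ form a Poisson process of rate $V_i$ on $[-R_i,\infty)$. None may lie below $b_N$, and above $b_N$ the values from all labels form an independent process of rate $V$.

Vysotsky [14] proved that, for $0\leq\varrho\leq1$,
$$\mathbb P\Big(\sum_{j\leq k}(\Gamma_j-\varrho j)\geq0\ \text{ for all }k\geq1\Big)=\sqrt{1-\varrho}\;e^{-\varrho/2}.$$
So the remaining points satisfy (13) with probability
$$\sqrt{1-\varrho}\;e^{-\varrho/2}\prod_ie^{-V_i(R_i+b_N)}.\tag{19}$$

**Change of variables.** Put $\sigma_k=\tau_k-z_{i(k)}$. Let $\phi_k$ be its polar angle, and let $\ell_k=\frac12|\sigma_k|^2=R_{i(k)}+b_k$. By (16) and (17), up to null sets the tuples correspond bijectively to the parameters $(x^\circ,R,\phi)$ with all $\ell_k>0$.

To find the Jacobian, temporarily treat $(\tau,x^\circ,R)$ as free variables and define $b_k=\psi(\tau_k)$. In absolute value:

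- the map to $(\tau,b)$ has Jacobian $\det(G^TMG)$, by (17);
- the map to $(\sigma,x^\circ,R)$ has Jacobian $\det(I+M\mathbf C)$, by (16);
- the map from $(\sigma,x^\circ,R)$ to $(b,\phi,x^\circ,R)$ has Jacobian one, since $d\sigma_k=d\ell_k\,d\phi_k$.

Therefore, at fixed $b$,
$$d\tau=\frac{\det(G^TMG)}{\det(I+M\mathbf C)}\;dx^\circ\,dR\,d\phi.\tag{20}$$

**Integration over the angles.** By Cauchy–Binet,
$$\det(G^TMG)=\sum_{H,H'}\det G_H\,\det M_{H,H'}\,\det G_{H'},$$
where $H$ and $H'$ range over sets of $N-s$ rows, and empty determinants equal one. For independent uniform angles, changing the sign of a row of $G$ preserves its law. So the terms with $H\neq H'$ have mean zero.

Also, $\det G_H=0$ unless $H$ has $m_i$ rows in block $i$ for every $i$. In that case the determinant factors over the blocks.

- If $m_i=1$, the factor is a coordinate of $\sigma-\sigma'$, with mean square $\ell+\ell'$.
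- If $m_i=2$, it is $\sigma\wedge\sigma'+\sigma'\wedge\sigma''+\sigma''\wedge\sigma$, with mean square $2(\ell\ell'+\ell'\ell''+\ell''\ell)$.

Let $\mathsf e_m$ be the elementary symmetric polynomial of degree $m$, and let $M(m)$ be the sum of $\det M_{H,H}$ over these sets $H$. We obtain
$$\mathbb E_\phi\det(G^TMG)=M(m)\prod_im_i!\;\mathsf e_{m_i}\big(\ell_k:i(k)=i\big).\tag{21}$$

**Integration over $R$ and $x^\circ$.** Each listed point contributes the factor $2\pi f_{i(k)}=V_{i(k)}$. Substituting $v=V_i\ell_{k_i}$ and combining (19)–(21) gives
$$P_\kappa=\sqrt{1-\varrho}\;e^{-\varrho/2}\sum_{\text{labelings}}q\,\prod_iY_i,\tag{22}$$
where
$$q=\frac{\operatorname{vol}(O)\,M(m)\prod_im_i!\,(m_i+1)!}{\det(I+M\mathbf C)},$$
$$Y_i=\frac{e^{-\kappa V_i(N-k_i)}}{(m_i+1)!}\int_0^\infty\mathsf e_{m_i}\big(v+\kappa V_i(k-k_i):i(k)=i\big)\,e^{-v}\,dv.$$

For fixed $m$, the sets $O$ partition a product of ordered simplices, of volume $\prod_ic_i^{m_i}/(m_i!\,(m_i+1)!)$. So the weights $q$ with this $m$ sum to $M(m)\prod_ic_i^{m_i}/\det(I+M\mathbf C)$. Expanding the determinant in principal minors shows that all the weights sum to one.

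Each argument of $\mathsf e_{m_i}$ lies between $v$ and $v+\kappa V_i(N-k_i)$. Hence $e^{-\kappa V_i(N-1)}\leq Y_i\leq1$. Since $N\leq3s$, this proves (3), and so $0<P_\kappa<1$.

In Example 1, differentiating $\|a\|_2^2=1$ gives $\Pi J=J$ and $J^TJ=-\nabla^2\eta(\theta)=I_2$. So $M\mathbf C=\frac{\gamma}{1-\gamma}I_2$. The three labelings contribute as follows.

| $m_1$ | $q$ | $Y_1$ |
|---|---|---|
| 0 | $(1-\gamma)^2$ | $1$ |
| 1 | $2\gamma(1-\gamma)$ | $(1+\varrho/2)\,e^{-\varrho}$ |
| 2 | $\gamma^2$ | $(1+\varrho+\varrho^2/3)\,e^{-2\varrho}$ |

Substituting these in (22) gives (4). ∎

### 3.5 Proof of Theorem 3.2

Give mass $1/K$ to each rescaled point $t_j/r$ with $t_j\in U_i$. This random measure converges vaguely in probability to $f_i$ times Lebesgue measure, since integrals of test functions have convergent means and variances $O(1/K)$. By passing to subsequences, we may assume the convergence is almost sure.

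Identity (8) holds with $\delta_1=-Kr^2$ and all other discounts zero. Its last term becomes $+Kr^2\|x\|_\infty$, so all three terms are nonnegative.

**Upper bound.** Spread $c_i$ evenly over the points of $U_i$ with $\frac12|t_j|^2\leq R_i^*r^2$. There are $(c_iv_*+o(1))K$ of them. Their centroid is $o(r)$, and their mean slack is $(\frac d{d+2}R_i^*+o(1))r^2$. Therefore
$$\min F-F_0\leq r^2\big(\Psi(v_*)+o(1)\big).\tag{23}$$
Since $\|\hat x\|_1\leq C$, inequality (9) then gives $\mu_i\to c_i$.

**Lower bound.** Suppose $1/(K\|\hat x\|_\infty)\to v\in[0,\infty]$ along a subsequence. Given the mass in $U_i$ and a cap on the entries, $\sum_j\zeta_j|x_j|$ is smallest when the smallest slacks are filled first. So (8) gives
$$\liminf\ \frac{F(\hat x)-F_0-\frac12\|e\|_2^2}{r^2}\ \geq\ \Psi(v),$$
where $\Psi(0)=\Psi(\infty)=\infty$. Comparing with (23), we conclude that $v=v_*$ and $\|e\|_2=o(r)$.

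**The support.** The optimality conditions for (12) give $\hat x_j=0$ if $|g_j|<1$, and $|\hat x_j|=\|\hat x\|_\infty$ if $|g_j|>1$. For large $p$, we have $|g_j|<1$ outside $\bigcup_iU_i$. Inside $U_i$, we have $g_j>0$, and (10) gives, uniformly in $j$,
$$1-g_j=\zeta_j-\hat R_ir^2+o(\zeta_j+r^2),\qquad \hat R_i=a(\theta_i)^Te/r^2.$$
If $\hat R_i\to R\in[-\infty,\infty]$ along a subsequence, counting the selected points gives $\mu_i\to V_i\max\{R,0\}^{d/2}/v_*$. Since $\mu_i\to c_i$, we must have $R=R_i^*$. The theorem follows. ∎

## 4 Conclusion

When correlated variables sample a smooth continuum, OWL clustering is decided by comparing the drop in the weights with the squared distance between neighbors. OSCAR's linear weights match this scale exactly in dimension two. In higher dimensions its sparse solutions select the LASSO's variables and have no ties. Concentrating the drop in the first weight restores local groups in every dimension, but gives them all one coefficient magnitude.

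The asymptotic results keep $n$, $y$ and $\lambda$ fixed and use the squared error loss. They leave open the behavior at $\kappa=\kappa_c$, families that violate Assumption A, and limits in which $n$ grows with $p$.
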